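# The Cost of Symmetry in Sparse Chebyshev Interpolation by Hankel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubert and Singer recover a sum of $r$ generalized Chebyshev polynomials from a Hankel matrix of rank $r$, whose rows and columns are orbit polynomials indexed by a hyperbolic cross. For a fixed root system of rank $n\ge2$, filling this matrix takes $r^{2+o(1)}$ evaluations. We study how much can be gained from other index sets, with evaluations on the same grid. In rank two the optimal number is $r^{3/2+o(1)}$. In every rank $n\geq 2$ the exponent can be brought below $2$ without a degree bound, and it cannot be brought below $3/2$. For the classical root systems, given a degree bound, the optimal exponent lies between $2-O(n^{-2})$ and $2-\Omega((n\log n)^{-2})$. The lower bounds hold even when the rows and columns are chosen with knowledge of the function. They extend to arbitrary (semi-)invariant rows and columns, provided each entry involves a bounded number of evaluations. These are bounds on the method, since $O(r)$ evaluations suffice if the symmetry is abandoned.

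## 1 Introduction

A function is *$r$-sparse* in a given basis if it is a linear combination of $r$ basis elements. Sparse interpolation asks for these elements and their coefficients when the function can only be evaluated. We study the number of evaluations for the Chebyshev polynomials of the first and second kind attached to a root system of rank $n$ with Weyl group $\mathcal W$. The root system is fixed and $r$ grows.

Prony's method reads the summands off a Hankel matrix of rank $r$. For $n=1$, Lakshman and Saunders [9] gave a version for Chebyshev polynomials that uses $O(r)$ evaluations. Hubert and Singer [6] extended it to all root systems by working with the Hankel operator on the ring of invariants. Their eigenvalue problem has size $r$, whereas expanding the function into Laurent monomials gives one of size up to $|\mathcal W|r$. Their rows and columns are indexed by the hyperbolic cross, which costs between $r^2$ and $O(r^2\log^{2n-2}r)$ evaluations when $n\ge2$. In [6, §5] they record the hope that symmetry would also save a factor $|\mathcal W|$ in evaluations. They suggest building the index set iteratively and analysing each Weyl group more closely.

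We determine how far any change of index sets can go. The *cost* of a matrix is the number of distinct evaluations that occur in its entries (Definition 2.1). For both kinds of Chebyshev polynomials and $n\ge2$, we prove the following.

* There is an explicit $r$-sparse function for which every Hankel matrix of rank $r$ built on orbit polynomials has cost at least $r^{3/2-o(1)}$. For the types $\mathcal A_n,\mathcal B_n,\mathcal C_n,\mathcal D_n$, the exponent improves to $2-O(n^{-2})$. The same holds for arbitrary (semi-)invariant rows and columns with boundedly many evaluations per entry (Theorem 3.7).
* For every root system there are index sets of cost $O(r^{2-c})$, with $c>0$ depending on the root system, that work for all $r$-sparse functions of any degree. In rank two the cost is $O(r^{3/2+\varepsilon})$ for any $\varepsilon>0$ (Theorem 4.2).
* If the index sets may depend on a degree bound, cost $O(r^{3/2})$ is attained in rank two (Theorem 4.3). For the classical types, the exponent $2-\Omega((n\log n)^{-2})$ is attained (Theorem 4.6).

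Thus the optimal exponent of the method is $1$ in rank one and $3/2$ in rank two, and it tends to $2$ along the classical series. By contrast, the algorithm of Ben-Or and Tiwari [2], applied to the monomial expansion, uses $2|\mathcal W|r$ evaluations. From rank two on, the smaller matrices are therefore paid for by a power of $r$ in evaluations.

The hyperbolic cross appears in sparse interpolation in [3, 11], and a general framework for Prony methods is given in [8]. Sauer [11] proves that the cross is minimal among monomial sets that allow *degree reducing* interpolation at any $r$ points. Our sets need not be degree reducing. To our knowledge, neither a superlinear lower bound for arbitrary index sets nor a subquadratic construction was known for invariant Hankel matrices in rank at least two.

The lower bounds use the entropy approach to sumsets [1, 10, 12]. The exponent $3/2$ comes from a submodularity argument of the type used there for Ruzsa's triangle inequality. The main new ingredient is an inequality for signed permutations (Lemma 3.3). Cancellations are controlled by extracting a common core, as in the sunflower lemma [4]. The constructions use digit expansions, a standard source of examples for sums and projections (see [7]). They also use the connection between tropical zeros and boundaries of convex polyhedra, which Grigoriev and Podolskii [5] exploited for tropical testing sets.

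Section 2 recalls the method of [6] and defines its cost. Section 3 proves the lower bounds. Section 4 gives the constructions and compares the costs. Section 5 lists what remains open.

## 2 Chebyshev polynomials and Hankel matrices

This section fixes notation and presents the method of [6] with its index sets left free.

### 2.1 Generalized Chebyshev polynomials

Consider a reduced root system spanning a Euclidean space $V$ of dimension $n$. We write $\rho_1,\dots,\rho_n$ for the simple roots, $\omega_1,\dots,\omega_n$ for the fundamental weights, and $\delta=\sum\omega_i$. The weight lattice is $\Lambda$ and the set of dominant weights is $\Lambda^+$. As in [6], the inner product satisfies $D\langle\Lambda,\Lambda\rangle\subset\mathbb Z$ for some positive integer $D$. We fix an integer $\xi_0\ge2$ and put $\xi=\xi_0^D$.

Let $\mathbb K$ be a field of characteristic zero, and $\mathbb K[\Lambda]$ the Laurent polynomial ring with monomials $x^\alpha$, $\alpha\in\Lambda$. For $\mu\in\Lambda$, let $\xi^\mu$ be the point of the torus at which $x^\alpha$ takes the value $\xi^{\langle\alpha,\mu\rangle}$. These points form the *grid*. Let $\chi=1$ for the first kind and $\chi=\det$ for the second kind, and put
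$$\Theta_\alpha=\sum_{w\in\mathcal W}x^{w\alpha},\qquad \Psi_\alpha=\sum_{w\in\mathcal W}\chi(w)\,x^{w\alpha}.$$
Set $\Lambda_\chi=\Lambda^+$ for the first kind and $\Lambda_\chi=\delta+\Lambda^+$ for the second. The $\Psi_\gamma$ with $\gamma\in\Lambda_\chi$ form a basis of the $\chi$-invariant polynomials. Every other $\Psi_\alpha$ is zero or, up to sign, one of these. The definitions give
$$\Psi_\alpha\Theta_\beta=\sum_{w\in\mathcal W}\Psi_{\alpha+w\beta},\qquad \Psi_\alpha(\xi^\mu)=\Psi_\mu(\xi^\alpha).\tag{2.1}$$

With $\vartheta=(\Theta_{\omega_1},\dots,\Theta_{\omega_n})$, the Chebyshev polynomials are defined by $T_\beta(\vartheta)=\Theta_\beta$ and, for $\chi=\det$, by $\Psi_\delta\,U_\beta(\vartheta)=\Psi_{\delta+\beta}$. If $F$ is $r$-sparse in one of these bases, then $F(\vartheta)$, respectively $\Psi_\delta F(\vartheta)$, has the form
$$f=\sum_{i=1}^r a_i\Psi_{\lambda_i},\qquad a_i\in\mathbb K^*,\quad \lambda_i\in\Lambda_\chi\text{ distinct}.$$
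We call $f$ *$r$-sparse* with *weights* $\lambda_1,\dots,\lambda_r$. One evaluation of $f$ is one evaluation of $F$. A degree bound confines the weights to a known finite set.

### 2.2 Hankel pairs and their cost

Define $\Omega(p)=\sum_i a_i\,p(\xi^{\lambda_i})$. By (2.1), $\Omega(\Psi_\gamma)=f(\xi^\gamma)$. Hence the value of $\Omega$ on a $\chi$-invariant polynomial is obtained from one evaluation of $f$ for each basis element occurring in that polynomial.

**Definition 2.1.** A *Hankel pair* consists of a finite family $\mathcal P$ of $\chi$-invariant polynomials and a finite family $\mathcal Q$ of invariant polynomials.

1. It *resolves* the $r$-sparse function $f$ if $H=[\Omega(pq)]_{p\in\mathcal P,\,q\in\mathcal Q}$ has rank $r$.
2. Its *cost* is the cardinality of the set $\mathfrak X$ of those $\gamma\in\Lambda_\chi$ for which $\Psi_\gamma$ occurs in some product $pq$.
3. Its *width* is the largest number of basis elements occurring in one product $pq$.
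4. For finite $A,B\subset\Lambda$, the *orbit pair* $(A,B)$ has $\mathcal P=(\Psi_\alpha)_{\alpha\in A}$ and $\mathcal Q=(\Theta_\beta)_{\beta\in B}$.

Rank $r$ is what is needed to form the multiplication matrices in [6, Theorems 4.2 and 4.3]. The pairs used in [6] are orbit pairs. By (2.1), an orbit pair has width at most $|\mathcal W|$, and
$$|\mathfrak X|\le\sum_{w\in\mathcal W}|A+wB|.\tag{2.2}$$

Let $E_{\mathcal P}=[p(\xi^{\lambda_i})]_{i,p}$, and define $E_{\mathcal Q}$ likewise. Then
$$H=E_{\mathcal P}^{\mathsf T}\operatorname{diag}(a_1,\dots,a_r)\,E_{\mathcal Q}.\tag{2.3}$$
So a pair resolves $f$ if and only if both $E_{\mathcal P}$ and $E_{\mathcal Q}$ have rank $r$. This condition depends only on the weights of $f$.

### 2.3 Algorithm

Any resolving pair can replace the hyperbolic cross in the algorithms of [6]. We use [6, Theorem 2.27]: if $\xi_0>(\frac32|\mathcal W|)^2$ and $\mu_1,\dots,\mu_n\in\delta+\Lambda^+$ are linearly independent, then a dominant weight $\lambda$ can be computed from the values $\Theta_\lambda(\xi^{\mu_j})$.

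**Algorithm 2.2.**

*Input:* a black box for $f$, a pair that resolves $f$, and $\xi_0>(\frac32|\mathcal W|)^2$.

*Output:* the pairs $(a_i,\lambda_i)$.

1. Form $H$ and select a nonsingular submatrix $H_0$ of maximal size.
2. On the same rows and columns, form $H_j=[\Omega(pq\,\Theta_{\omega_j})]$ for $1\le j\le n$.
3. Compute the joint eigenvalues $\vartheta_i\in\mathbb Q^n$ of the matrices $H_0^{-1}H_j$.
4. Recover $\lambda_i$ from the values $T_{\mu_j}(\vartheta_i)=\Theta_{\lambda_i}(\xi^{\mu_j})$, and then the $a_i$ from (2.3).

To justify step 3, let $E$ be the selected square submatrix of $E_{\mathcal Q}$. Factoring $H_j$ as in (2.3) gives $H_0^{-1}H_j=E^{-1}\operatorname{diag}\big(\Theta_{\omega_j}(\xi^{\lambda_i})\big)E$. By (2.1), the algorithm makes between $|\mathfrak X|$ and $(1+n|\mathcal W|)|\mathfrak X|$ evaluations.

## 3 Lower bounds on the number of evaluations

If the weights of $f$ contain a long arithmetic progression, the exponents in the rows and columns must have a large projection on its direction. We first show that two sets with large projections have a large sum after one of them is moved by a suitable element of $\mathcal W$.

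Logarithms are in base $2$. The symbol $\mathbf H$ denotes Shannon entropy, and all random variables take finitely many values.

### 3.1 Sums twisted by a reflection

**Definition 3.1.** A pair of weights $(\nu,\nu')$ *has exponent* $\kappa$ if the following holds. Let $P,Q\subset\Lambda$ be finite and nonempty, with $\langle\cdot,\nu\rangle$ injective on $P$ and $\langle\cdot,\nu'\rangle$ injective on $Q$. Let $X,Y$ be independent and uniform on $P,Q$. Then
$$\max_{w\in\mathcal W}\mathbf H(X+wY)\ge\kappa\log\min(|P|,|Q|).$$

**Proposition 3.2.** *If $n\ge2$, then $(\omega_2,\rho_1)$ has exponent $3/2$.*

*Proof.* Let $\sigma$ be the reflection associated with $\rho_1$, and put $Z=X+Y$ and $Z'=X+\sigma Y$. The difference $Z-Z'$ determines $\langle Y,\rho_1\rangle$, hence $Y$. So $(Z,Z')$ determines $(X,Y)$.

Since $\omega_2\perp\rho_1$, the variable $N=\langle Z,\omega_2\rangle=\langle Z',\omega_2\rangle$ is a function of $Z$ and also of $Z'$. Moreover $\mathbf H(N)\ge\mathbf H(N\mid Y)=\mathbf H(X)$. Submodularity gives
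$$\mathbf H(Z)+\mathbf H(Z')\ge\mathbf H(Z,Z')+\mathbf H(N)\ge2\mathbf H(X)+\mathbf H(Y).\qquad\blacksquare$$

### 3.2 Sums twisted by a signed permutation

**Lemma 3.3.** *Let $X=(X_0,\dots,X_m)$ and $Y=(Y_0,\dots,Y_m)$ be real random vectors, with $m\ge1$. Assume that $X$ is a function of $X_0$ and $Y$ is a function of $Y_0$. Then some signed permutation $w$ of the $m+1$ coordinates satisfies*
$$\mathbf H(X,Y\mid X+wY)\le\frac{26}{m^2}\,\mathbf H(X,Y).$$

*Proof.* Put $h=\mathbf H(X,Y)$. Apply one signed permutation to $X_1,\dots,X_m$ and another to $Y_1,\dots,Y_m$. Let $\bar{\mathbf H}$ denote entropy averaged over all choices of these two signed permutations. It obeys the usual linear entropy inequalities. Its value is unchanged when the symbols $X_1,\dots,X_m$, or the symbols $Y_1,\dots,Y_m$, undergo a signed permutation.

We use the following consequence of the chain rule. If these symmetries permute $V_1,\dots,V_k$ arbitrarily while fixing $G$, then
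$$\bar{\mathbf H}(V_1\mid V_2,\dots,V_k,G)\le\tfrac1k\,\bar{\mathbf H}(V_1,\dots,V_k\mid G).\tag{3.1}$$

Put
$$S=X_0+Y_1,\qquad S'=X_1+Y_0,\qquad Z_{\le k}=(X_i+Y_i)_{2\le i\le k},$$
and let $h_k=\bar{\mathbf H}(X,Y\mid S,S',Z_{\le k})$ for $1\le k\le m$. For each choice of the two signed permutations, $(S,S',Z_{\le m})$ is, up to order and signs, the list of coordinates of some $X+wY$. It therefore suffices to prove $h_m\le26h/m^2$.

Fix $1\le k<l\le m$ and let $J=\{k+1,\dots,l\}$. By (3.1), each of $X_1+Y_1$ and $X_1-Y_1$ has averaged entropy at most $h/k$ given $Z_{\le k}$. Together they determine $Y_1$, and $(Y_1,S)$ determines $X$. Hence
$$\bar{\mathbf H}(X\mid S,Z_{\le k})\le 2h/k.$$
The symbols $X_1$ and $X_j$, $j\in J$, do not occur in $(S,Z_{\le k})$. A second use of (3.1) gives
$$\bar{\mathbf H}(X_1\mid X_J,S,Z_{\le k})\le\frac{2h}{k(l-k+1)}.\tag{3.2}$$

Let $G=(S,S',Z_{\le k})$. By the chain rule, $\bar{\mathbf H}(X_J+Y_J\mid G)=h_k-h_l$. Changing the sign of $Y_J$ fixes $G$, so $\bar{\mathbf H}(X_J-Y_J\mid G)$ has the same value. Therefore
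$$\bar{\mathbf H}(X_J\mid G)\le2(h_k-h_l).\tag{3.3}$$

Given $G$, the variable $X_1$ determines in turn $Y_0$, $Y$, $X_0$ and $X$. Thus
$$h_k=\bar{\mathbf H}(X_1\mid G)\le\bar{\mathbf H}(X_J\mid G)+\bar{\mathbf H}(X_1\mid X_J,G).$$
Inserting (3.2) and (3.3) and rearranging, we obtain
$$h_l\le\frac{h_k}{2}+\frac{h}{k(l-k+1)}.\tag{3.4}$$

We now prove $h_l\le26h/l^2$ by induction on $l$. For $l\le5$ it follows from $h_l\le h$. For $l\ge6$ take $k=\lceil5l/6\rceil$, so that $k<l$ and $l-k+1\ge l/6$. Then (3.4) gives
$$h_l\le\Big(13\cdot\frac{36}{25}+\frac{36}{5}\Big)\frac h{l^2}\le\frac{26h}{l^2}.\qquad\blacksquare$$

Each classical root system has linearly independent weights $\nu_0,\dots,\nu_m$ all of whose signed permutations are induced by $\mathcal W$. In the usual coordinates we take the following.

| Type | Weights | $m$ |
|---|---|---|
| $\mathcal B_n,\ \mathcal C_n$ | $e_1,\dots,e_n$ | $n-1$ |
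| $\mathcal D_n$ | $e_1,\dots,e_{n-1}$ | $n-2$ |
| $\mathcal A_n$ | $e_1-e_2,\ e_3-e_4,\ \dots$ | $\lfloor (n-1)/2\rfloor$ |

**Proposition 3.4.** *For a classical root system with $m\ge6$, the pair $(\nu_0,\nu_0)$ has exponent $2-52/m^2$.*

*Proof.* Apply Lemma 3.3 to the vectors $(\langle X,\nu_i\rangle)_i$ and $(\langle Y,\nu_i\rangle)_i$, whose joint entropy is $\log|P|+\log|Q|$. The resulting twisted sum equals $(\langle X+wY,\nu_i\rangle)_i$ for some $w\in\mathcal W$. Hence $\mathbf H(X+wY)\ge(1-26/m^2)(\log|P|+\log|Q|)$. $\blacksquare$

### 3.3 Cancellation in products

For the second kind, and for general Hankel pairs, terms of a product may cancel. This costs only a polylogarithmic factor when the factors have boundedly many terms. We write $\operatorname{supp}p$ for the set of exponents of a Laurent polynomial $p$.

**Lemma 3.5.** *Let $(\nu,\nu')$ have exponent $\kappa\in[1,2]$, and let $s\ge2$. Let $p_1,\dots,p_s,q_1,\dots,q_s$ be Laurent polynomials whose supports are $\mathcal W$-stable and have at most $\tau$ elements. Suppose there are $\alpha_i\in\operatorname{supp}p_i$ with the $\langle\alpha_i,\nu\rangle$ distinct, and $\beta_j\in\operatorname{supp}q_j$ with the $\langle\beta_j,\nu'\rangle$ distinct. Then $\Gamma=\bigcup_{i,j}\operatorname{supp}(p_iq_j)$ satisfies*
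$$|\Gamma|\ge\tfrac14\,s^\kappa\,(4\tau\log s)^{-2\tau}.$$

*Proof.* Put $\epsilon=1/(4\tau\log s)$, $S_i=\operatorname{supp}p_i-\alpha_i$ and $S'_j=\operatorname{supp}q_j-\beta_j$.

Start with $I=\{1,\dots,s\}$ and $K=\{0\}$. As long as some $d\notin K$ lies in more than $\epsilon|I|$ of the sets $S_i$, $i\in I$, add $d$ to $K$ and keep only those indices. The process stops after fewer than $\tau$ steps. At that point $|I|\ge\epsilon^\tau s$, every remaining $S_i$ contains $K$, and each $d\notin K$ lies in at most $\epsilon|I|$ of them. Construct $I'$ and $K'$ from the $S'_j$ in the same way.

Choose $i\in I$ and $j\in I'$ independently and uniformly. By Definition 3.1, there is $w\in\mathcal W$ such that $Z=\alpha_i+w\beta_j$ satisfies $\mathbf H(Z)\ge\kappa\log(\epsilon^\tau s)$. Let $c$ maximize a generic linear form on $K+wK'$. It has exactly one representation $c=d+wd'$ with $d\in K$ and $d'\in K'$.

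Since $\operatorname{supp}q_j=w\beta_j+wS'_j$, the contributions to $x^{Z+c}$ in $p_iq_j$ correspond to the solutions of $d+wd'=c$ in $S_i\times S'_j$. Exactly one solution lies in $K\times K'$. For fixed $j$ there are at most $\tau$ candidates for $d$. So a solution with $d\notin K$ exists with probability at most $\tau\epsilon$, and the same holds for $d'\notin K'$.

Hence $Z+c\in\Gamma$ with probability at least $1-2\tau\epsilon$. Conditioning on whether this happens gives
$$\mathbf H(Z)\le1+\log|\Gamma|+2\tau\epsilon\log(s^2)=2+\log|\Gamma|.$$
Comparing the two bounds on $\mathbf H(Z)$ proves the lemma. $\blacksquare$

### 3.4 Functions with weights in arithmetic progression

For $\lambda,\nu\in\Lambda$, define the ring homomorphism
$$R_{\lambda,\nu}:\mathbb K[\Lambda]\to\mathbb K[t^{\pm1}],\qquad x^\alpha\mapsto\xi^{\langle\alpha,\lambda\rangle}\,t^{D\langle\alpha,\nu\rangle}.$$

**Lemma 3.6.**

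1. *Suppose that $(\mathcal P,\mathcal Q)$ resolves $f$, that $\nu\ne0$, and that $\lambda+\nu,\dots,\lambda+s\nu$ are weights of $f$. Then each of $\mathcal P$ and $\mathcal Q$ contains $s$ polynomials whose images under $R_{\lambda,\nu}$ are linearly independent.*
2. *If $p_1,\dots,p_s$ have linearly independent images under $R_{\lambda,\nu}$, then there are $\alpha_i\in\operatorname{supp}p_i$ with the $\langle\alpha_i,\nu\rangle$ distinct.*

*Proof.* We have $p(\xi^{\lambda+k\nu})=R_{\lambda,\nu}(p)(\xi_0^k)$. The corresponding $s$ rows of $E_{\mathcal P}$ are independent, as are those of $E_{\mathcal Q}$. This proves the first claim. For the second, take a nonzero $s\times s$ minor of the coefficient matrix of the images, and a nonzero term of its Leibniz expansion. That term assigns to each $p_i$ a different power of $t$ occurring in its image. $\blacksquare$

**Theorem 3.7.** *Let $n\ge2$. Put $\kappa=2-52/m^2$ if the root system is classical with $m\ge11$, and $\kappa=3/2$ otherwise. Let $r\ge4$ and $s=\lfloor r/2\rfloor$. For either kind there is an $r$-sparse $f$, with weights of norm $O(r)$, such that the following hold.*

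1. *Every Hankel pair of width at most $b$ that resolves $f$ has cost at least*
$$\frac{s^\kappa}{4\tau|\mathcal W|\,(4\tau\log s)^{2\tau}},\qquad\text{where }\tau=b|\mathcal W|.$$
2. *For the first kind, every pair of Laurent polynomial families with nonnegative rational coefficients that is a Hankel pair resolving $f$ has cost at least $s^\kappa/|\mathcal W|$, whatever its width. This includes all orbit pairs.*

*Proof.* Take $(\nu,\nu')$ of exponent $\kappa$ from Proposition 3.2 or 3.4. Let $\lambda=Nr\delta$, where $N$ is a fixed integer larger than the absolute values of the coordinates of $\nu$ and $\nu'$ in the basis $(\omega_i)$. The weights $\lambda+k\nu$ and $\lambda+k\nu'$, for $1\le k\le s$, lie in $\delta+\Lambda^+$. Complete them to $r$ distinct weights using some of $\delta,2\delta,\dots,r\delta$. Let $f$ have these weights and any nonzero coefficients.

Let $(\mathcal P,\mathcal Q)$ resolve $f$, and write $R=R_{\lambda,\nu}$ and $R'=R_{\lambda,\nu'}$. By Lemma 3.6(1), there are $p_1,\dots,p_s\in\mathcal P$ with independent images under $R$, and $q_1,\dots,q_s\in\mathcal Q$ with independent images under $R'$.

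For the second claim, choose $\alpha_i\in\operatorname{supp}p_i$ and $\beta_j\in\operatorname{supp}q_j$ by Lemma 3.6(2). No cancellation occurs, so $\alpha_i+w\beta_j\in\mathcal W\mathfrak X$ for all $i,j,w$. Definition 3.1 gives $|\mathcal W||\mathfrak X|\ge s^\kappa$.

For the first claim, Lemma 3.6(1) also provides $p_0\in\mathcal P$ with $R'(p_0)\ne0$ and $q_0\in\mathcal Q$ with $R(q_0)\ne0$. Since $\mathbb K[t^{\pm1}]$ is a domain, the $p_iq_0$ have independent images under $R$, and the $p_0q_j$ have independent images under $R'$. These polynomials have $\mathcal W$-stable supports of size at most $\tau$. By Lemma 3.6(2), they satisfy the hypotheses of Lemma 3.5. Their products
$$(p_iq_0)(p_0q_j)=(p_iq_j)(p_0q_0)$$
are supported in $\mathcal W\mathfrak X+\operatorname{supp}(p_0q_0)$, which has at most $\tau|\mathcal W||\mathfrak X|$ elements. Lemma 3.5 now gives the bound. $\blacksquare$

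**Example 3.8.** For $\mathcal A_2$ we have $\rho_1=(2,-1)$ and $\omega_2=(0,1)$ in the basis of fundamental weights. The proof applies with $\lambda=(0,s)$ to
$$F=\sum_{k=1}^s\big(T_{2k,\,s-k}+T_{0,\,s+k}\big).$$
Every orbit pair that resolves this $2s$-sparse polynomial has cost at least $s^{3/2}/6$. The bound concerns a single function, so choosing rows and columns iteratively or at random cannot avoid it.

## 4 Index sets of subquadratic cost

By (2.2), we need sets $A$ and $B$ such that $A+wB$ is small for every $w$. We build both as sums of blocks, arranged so that each $w$ carries some blocks of $B$ onto, or close to, blocks of $A$. Implied constants depend only on the root system and, where it appears, on $\varepsilon$.

### 4.1 Zeros of exponential sums

An *exponential sum* is a function
$$\varphi(\alpha)=\sum_{\mu\in Z}c_\mu\,\xi^{\langle\alpha,\mu\rangle},\qquad\alpha\in\Lambda,$$
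with $c_\mu\in\mathbb Q^*$ and a finite set $Z\subset\Lambda$ of *frequencies*.

For an $r$-sparse $f$, let $\mathcal E_f$ be the rational span of the functions $\alpha\mapsto\Psi_\alpha(\xi^{\lambda_i})$. Define $\mathcal E'_f$ in the same way with $\Theta$. By (2.1), both are $r$-dimensional spaces of exponential sums with frequencies in $\bigcup_i\mathcal W\lambda_i$. By (2.3), the orbit pair $(A,B)$ resolves $f$ exactly when no nonzero element of $\mathcal E_f$ vanishes on $A$ and no nonzero element of $\mathcal E'_f$ vanishes on $B$.

Let $\operatorname{val}$ be the valuation at a prime factor of $\xi_0$, scaled so that $\operatorname{val}(\xi)=1$. If $\varphi\neq0$ and $\varphi(\alpha)=0$, then
$$\min_{\mu\in Z}\big(\operatorname{val}(c_\mu)+\langle\alpha,\mu\rangle\big)\ \text{ is attained at least twice.}\tag{4.1}$$

Call finite sets $\Delta_0,\dots,\Delta_{\ell-1}\subset\Lambda$ *transversal* if any $n$ nonzero vectors, taken from the sets $\Delta_j-\Delta_j$ for $n$ different values of $j$, are linearly independent.

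**Lemma 4.1.** *Let $\Delta_0,\dots,\Delta_{\ell-1}$ be transversal sets of cardinality $L\ge2$, with $\ell\ge n$. There is a constant $C$ such that, for all sufficiently large integers $M$ and all $k\ge1$, the set*
$$A_k=\sum_{j=0}^{k\ell-1}M^j\Delta_{j\bmod\ell}$$
*has $L^{k\ell}$ elements, and a nonzero exponential sum with frequency set $Z$ has at most $C|Z|L^{k(n-1)}$ zeros in $A_k$.*

*Proof.* For $\eta>0$ and a unit vector $u$, call $j$ *flat for $u$* if some nonzero $d\in\Delta_j-\Delta_j$ satisfies $|\langle u,d\rangle|\le3\eta|d|$. By transversality and compactness of the sphere, we can fix $\eta\in(0,1)$ such that at most $n-1$ residues $j$ are flat for any $u$. Fix a set $\mathcal U$ of $C$ unit vectors such that every unit vector is within $\eta$ of one of them.

Take $M$ so large that $|d'|/(M-1)\le\eta|d|$ for all nonzero digit differences $d,d'$. Suppose two digit strings have their highest disagreement at position $j$, with digit difference $d$. The corresponding points then differ by $M^j(d+e)$, where $|e|\le\eta|d|$. In particular they are distinct.

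For each zero $\alpha\in A_k$, choose distinct $\mu,\mu'$ attaining the minimum in (4.1). Put $u_\alpha=(\mu'-\mu)/|\mu'-\mu|$, choose $u\in\mathcal U$ within $\eta$ of $u_\alpha$, and give $\alpha$ the label $(\mu,u)$.

Let $\alpha\ne\alpha'$ have the same label. Since $\mu$ attains the minimum at both points,
$$\langle u_\alpha,\alpha'-\alpha\rangle\ge0\ge\langle u_{\alpha'},\alpha'-\alpha\rangle.$$
It follows that $|\langle u,\alpha'-\alpha\rangle|\le\eta|\alpha'-\alpha|$. Writing $\alpha'-\alpha=M^j(d+e)$ as above, we get
$$|\langle u,d\rangle|\le\eta|d+e|+|e|\le3\eta|d|.$$
So $\alpha$ and $\alpha'$ disagree at a position that is flat for $u$. A zero is therefore determined by its label and by its digits at the flat positions, of which there are at most $k(n-1)$. $\blacksquare$

### 4.2 Interpolation without a degree bound

Let $\mathcal G\subset\mathcal W$ be a cyclic subgroup that acts freely on $V\setminus\{0\}$. The trivial group always qualifies. In rank two, the rotations form such a subgroup of index two.

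All eigenvalues of a generator $c$ of $\mathcal G$ are primitive roots of unity of order $|\mathcal G|$. Its minimal polynomial is therefore irreducible, say of degree $e$. Hence every nonzero element of $\mathcal O=\mathbb Z[c]\subset\operatorname{End}(\Lambda)$ is invertible on $V$. Put
$$\mathcal O_N=\Big\{\sum_{i<e}z_ic^i:\ z_i\in\mathbb Z,\ 0\le z_i<N\Big\},\qquad L=|\mathcal O_N|=N^e.$$
For $c'\in\mathcal G$, the elements of $c'\mathcal O_N$ have coordinates $O(N)$ in the basis $(c^i)_{i<e}$. So there is $C_0\ge1$, independent of $N$, with
$$|\mathcal O_N+c'\mathcal O_N|\le C_0L\qquad(c'\in\mathcal G).\tag{4.2}$$

**Theorem 4.2.** *Let $g=[\mathcal W:\mathcal G]$ and $\varepsilon>0$. For every $r$ one can construct an orbit pair of cost $O(r^{2-1/g+\varepsilon})$ that resolves every function of either kind with at most $r$ terms. Its index sets have $O(r^{1+\varepsilon})$ elements, all of norm $r^{O(1)}$.*

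*Proof.* Let $N\ge2$, and let $\ell\ge n$ be a multiple of $g$. Choose $w_0,\dots,w_{\ell-1}\in\mathcal W$ so that each coset $\mathcal Gw$ is represented $\ell/g$ times. For $v_0,\dots,v_{\ell-1}\in\Lambda$, put
$$\Delta_j=\mathcal O_Nv_j,\qquad\Delta'_j=w_j^{-1}\Delta_j.$$

Both families are transversal and consist of sets of size $L$ as soon as finitely many determinants $\det(z_1v_{j_1},\dots,z_nv_{j_n})$ are nonzero. Here the $j_i$ are distinct and the $z_i$ are invertible linear maps. Each determinant is thus a nonzero polynomial in the $v_j$, and we fix the $v_j$ so that none vanishes. Fix $M$ and $C$ that satisfy Lemma 4.1 for both families. None of these choices depends on $r$.

Let $k\ge1$ be least with $L^{k(\ell-n+1)}>C|\mathcal W|r$, and put
$$A=\sum_{j<k\ell}M^j\Delta_{j\bmod\ell},\qquad B=\sum_{j<k\ell}M^j\Delta'_{j\bmod\ell}.$$
By Lemma 4.1, no nonzero exponential sum with at most $|\mathcal W|r$ frequencies vanishes on $A$ or on $B$. So $(A,B)$ resolves every function with at most $r$ terms.

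Fix $w\in\mathcal W$. At a fraction $1/g$ of the positions we have $ww_j^{-1}\in\mathcal G$, and there $|\Delta_j+w\Delta'_j|\le C_0L$ by (4.2). At the other positions this cardinality is at most $L^2$. Hence
$$|A+wB|\le\big(C_0L^{2-1/g}\big)^{k\ell}.$$
By the choice of $k$, $|A|=|B|=L^{k\ell}=O(r^{\ell/(\ell-n+1)})$. By (2.2), the cost is $O(r^\theta)$ with
$$\theta=\Big(2-\frac1g+\frac{\log C_0}{\log L}\Big)\frac{\ell}{\ell-n+1}.$$
Taking $N$ and $\ell$ large gives the stated cost and cardinalities. The norms are $O(M^{k\ell})=r^{O(1)}$. $\blacksquare$

### 4.3 Rank two with a degree bound

**Theorem 4.3.** *Let $n=2$ and let $\Sigma\subset\Lambda_\chi$ be finite. For every $r$ there is an orbit pair of cost $O(r^{3/2})$ that resolves every function with at most $r$ weights, all in $\Sigma$. The implied constant does not depend on $\Sigma$.*

*Proof.* We may assume $|\Sigma|\ge2$. Let $\mathcal G$ be the rotation subgroup and $\sigma\in\mathcal W$ a reflection. Take $N$ least with $L^2>3|\mathcal W|r$, and put
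$$A=\mathcal O_Nv_1+\mathcal O_Nv_2,\qquad B=\mathcal O_Nv_1+\sigma\mathcal O_Nv_2.$$
Choose $v_1,v_2\in\Lambda$ so that
$$\langle z_1v_1+\sigma^iz_2v_2,\ \mu-\mu'\rangle\ne0$$
for $i=0,1$, all nonzero $(z_1,z_2)\in(\mathcal O_N-\mathcal O_N)^2$, and all distinct $\mu,\mu'\in\mathcal W\Sigma$. This excludes finitely many hyperplanes. Then $|A|=|B|=L^2$, and each form $\langle\cdot,\mu-\mu'\rangle$ is injective on $A$ and on $B$.

Let $\varphi\ne0$ have frequency set $Z\subset\mathcal W\Sigma$, with $|Z|\le|\mathcal W|r$. Consider the lower convex hull of the points $(\mu,\operatorname{val}c_\mu)$. Its edges project to a plane graph with vertices in $Z$, so there are at most $3|Z|$ of them. If $\varphi(\alpha)=0$, then by (4.1) the minimum is attained along an edge, say with ends $\mu,\mu'$. That edge prescribes $\langle\alpha,\mu-\mu'\rangle$, so it accounts for at most one point of $A$ and one of $B$. Since $3|Z|<L^2$, the sum $\varphi$ vanishes on neither set.

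For each $w\in\mathcal W$, either $w$ or $w\sigma$ lies in $\mathcal G$. By (4.2), $|A+wB|\le C_0L\cdot L^2=O(r^{3/2})$. $\blacksquare$

**Example 4.4.** For $\mathcal B_2$, identify $\Lambda$ with $\mathbb Z[i]$, so that $\mathcal W$ is generated by multiplication by $i$ and by conjugation. Then $A=\{z_1v_1+z_2v_2\}$ and $B=\{z_1v_1+\overline{z_2v_2}\}$, where $z_1,z_2$ run over a square with side of order $r^{1/4}$. A rotation aligns the first summands and a reflection aligns the second ones. For $\mathcal A_2$, the Eisenstein integers play the same role.

### 4.4 Classical root systems with a degree bound

In the classical types, the orbit $O=\mathcal W\omega_1$ has at most $2n$ elements. It contains a basis $e_1,\dots,e_n$ of $V$ all of whose permutations are induced by $\mathcal W$. Blocks built on this small orbit give a saving in the exponent that is inverse polynomial in $n$.

Put $K=\lfloor\log n\rfloor+1$, $n_0=2^{K-1}$ and $\mathcal K=\{1,2,4,\dots,n_0\}$. Let $S$ be the $n_0$-th power of a positive integer. For $k\in\mathcal K$, define the following box of $S$ points:
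$$Q_k=\Big\{\sum_{i\le k}z_ie_i:\ z_i\in\mathbb Z,\ 0\le z_i<S^{1/k}\Big\}.$$

**Lemma 4.5.** *Let $\mathcal E$ be a space of exponential sums of dimension at most $r$. There is $G\subset\Lambda$, with $|G|\le r/S+n!\,S^K$, such that no nonzero element of $\mathcal E$ vanishes on $G+\bigcup_{k\in\mathcal K}\mathcal WQ_k$.*

*Proof.* Suppose first that $d=\dim\mathcal E>n!\,S^K$. Choose $\gamma\in\Lambda$ such that $\langle\gamma,\cdot\rangle$ is injective on the frequencies occurring in $\mathcal E$. Gaussian elimination gives a basis $\varphi_1,\dots,\varphi_d$ whose leading frequencies $\mu_j$, with respect to this form, are distinct and have coefficient $1$.

The points $y_j=(\xi^{\langle e_i,\mu_j\rangle})_i\in\mathbb Q^n$ are distinct. As in [11], the standard monomials of their vanishing ideal give a lower set $\Gamma\subset\mathbb N^n$ of size $d$ for which $[y_j^z]_{j,\,z\in\Gamma}$ is invertible. Identify $z$ with $\sum z_ie_i$. Then
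$$\xi^{-N\langle\gamma,\mu_j\rangle}\varphi_j(N\gamma+z)\longrightarrow y_j^z\qquad(N\to\infty).$$
For large $N$, the elements of $\mathcal E$ therefore take arbitrary rational values on $N\gamma+\Gamma$.

We claim that $\Gamma$ contains some $Q_k$ with its coordinates permuted. Otherwise, each $z\in\Gamma$, once sorted decreasingly, satisfies $z_i<S^{1/k}$ whenever $k\in\mathcal K$ and $k\le i<2k$. This would give $|\Gamma|\le n!\,S^K$, a contradiction.

Thus vanishing on a suitable translate of some $uQ_k$, $u\in\mathcal W$, lowers the dimension by $S$. Repeat this, at most $r/S$ times, until the dimension is at most $n!\,S^K$. After that, one suitable point lowers the dimension by one, and each $Q_k$ contains $0$. $\blacksquare$

**Theorem 4.6.** *Let the root system be of type $\mathcal A_n,\mathcal B_n,\mathcal C_n$ or $\mathcal D_n$, and let $\Sigma\subset\Lambda_\chi$ be finite. For every $r$ there is an orbit pair of cost*
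$$O\Big(r^{\,2-\frac1{4n^2K(K+1)}}\Big)$$
*that resolves every function with at most $r$ weights, all in $\Sigma$. The implied constant does not depend on $\Sigma$.*

*Proof.* Put $J=Kn_0|O|^2$, $L=\lfloor r^{1/(J(K+1))}\rfloor$ and $S=L^J$. Then $S^{K+1}\le r$.

*The index sets.* A *block* is a tuple
$$\pi=(k,k',j,a,a')\in\mathcal K^2\times\{1,\dots,n_0\}\times O^2.$$
Let $i\in\{1,\dots,k\}$ and $i'\in\{1,\dots,k'\}$ be the residues of $j$ modulo $k$ and $k'$. With integer parameters $s_\pi,t_\pi$, put
$$d_\pi=s_\pi e_i+t_\pi a,\qquad d'_\pi=t_\pi e_{i'}+s_\pi a'.$$
Let $P_k$ be the sum of the progressions $\{0,\dots,L-1\}d_\pi$ over the $J$ blocks with first entry $k$. Let $P'_{k'}$ be the sum of the progressions $\{0,\dots,L-1\}d'_\pi$ over the $J$ blocks with second entry $k'$. Let $G$ and $G'$ be lists of $\lfloor r/S\rfloor+n!\,S^K=O(r/S)$ weights, also treated as parameters. Define
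$$A=G+\bigcup_k\mathcal WP_k,\qquad B=G'+\bigcup_{k'}\mathcal WP'_{k'}.$$

*The cost.* Fix $k,k'$ and $w\in\mathcal W$. For each $j$, the block $(k,k',j,we_{i'},w^{-1}e_i)$ satisfies $wd'_\pi=d_\pi$. So $n_0$ pairs of progressions coincide in $P_k+wP'_{k'}$, and
$$|P_k+wP'_{k'}|\le S^2(2/L)^{n_0}.$$
By (2.2), for any values of the parameters, the cost is
$$O\big((r/S)^2S^2L^{-n_0}\big)=O\big(r^{2-1/(K(K+1)|O|^2)}\big).$$
Since $|O|\le2n$, this is the stated bound.

*The choice of parameters.* Collect all parameters in an integer vector $y$. The listed elements of $A$ and $B$ depend linearly on $y$. Hence the minors of $E_{\mathcal P}$ and $E_{\mathcal Q}$ are Laurent polynomials in $\xi_0^{y_1},\xi_0^{y_2},\dots$

Fix $f$ with $r'\le r$ weights in $\Sigma$. Set all $t_\pi=0$. For each $k$ and each $i\le k$, let $s_\pi$ run through $1,L,\dots,L^{J/k-1}$ on the $J/k$ blocks with first entry $k$ and residue $i$. Then $P_k=Q_k$ for all $k$. Choose $G$ by Lemma 4.5 applied to $\mathcal E_f$. For this choice $E_{\mathcal P}$ has rank $r'$, so one of its minors of size $r'$ is a nonzero Laurent polynomial. Exchanging the roles of $s_\pi$ and $t_\pi$, and using $\mathcal E'_f$, gives the same conclusion for $E_{\mathcal Q}$.

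There are finitely many subsets of $\Sigma$. The product of all the selected minors is a nonzero Laurent polynomial, so it does not vanish on a Cartesian power of the infinite set $\xi_0^{\mathbb Z}$. One vector $y$ therefore works for all $f$. $\blacksquare$

### 4.5 Relative costs

Let $N(r)$ be the maximum, over all $r$-sparse $f$ of a given kind, of the least cost of an orbit pair resolving $f$. Theorems 3.7, 4.3 and 4.6 give the following.

**Corollary 4.7.** *In rank two, $N(r)=\Theta(r^{3/2})$ for the first kind and $N(r)=r^{3/2+o(1)}$ for the second kind. There are absolute constants $c_1,c_2>0$ such that, for every classical root system of rank $n\ge2$ and either kind,*
$$2-\frac{c_1}{n^2}\le\liminf_{r\to\infty}\frac{\log N(r)}{\log r}\le\limsup_{r\to\infty}\frac{\log N(r)}{\log r}\le2-\frac{c_2}{(n\log n)^2}.$$

The lower bounds allow the pair to depend on $f$, while the upper bounds use only a degree bound. In rank two, Theorem 4.2 shows that the exponent $3/2$ is unchanged when no degree bound is known.

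In [6, §3.4], the invariant method is compared favourably with the monomial method when both use hyperbolic crosses. When both may choose their index sets, the comparison reverses for large $r$, even on the same grid. Indeed, given $\Sigma$, choose $v\in\Lambda$ with $\langle v,\cdot\rangle$ injective on $\mathcal W\Sigma$. Then $k\mapsto f(\xi^{kv})$ is a univariate exponential sum with at most $|\mathcal W|r$ terms, and Prony's method recovers $f$ from $2|\mathcal W|r$ values. The superlinear cost in Theorem 3.7 is thus caused by the invariance of the rows and columns.

## 5 Final Comments

The exact exponent remains unknown for $n\ge3$. For the classical types, Corollary 4.7 determines its distance from $2$ up to a factor $O(\log^2n)$. Without a degree bound we obtain only the smaller saving of Theorem 4.2, and we do not know whether Theorem 4.6 needs its degree bound.

Theorem 3.7 covers pairs of bounded width and, for the first kind, pairs with nonnegative coefficients. It leaves open whether invariant rows and columns of unbounded width could reach near-linear cost through extensive cancellation.

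Finally, we have counted evaluations for a fixed root system and large $r$, without optimizing constants. The new index sets contain larger weights than the hyperbolic cross, so their evaluation points have larger bit size. The best trade-off between the number and the size of these points remains to be determined.
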